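# How Much Pooling Bias Can Covariates Remove? Minimax Rates and Honest Inference in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

I determine how far covariate adjustment can reduce worst-case error in a sharp regression discontinuity design. For any fixed mix of discrete and continuous covariates, I derive the minimax risk up to a constant factor, as a function of the smoothness of the outcome, the smoothness of the covariate composition, and the heterogeneity of the treatment effect. If pooling bias dominates and effects are homogeneous, covariates improve the rate of convergence in every dimension. The remaining pooling bias is governed by how well the long regression function can be interpolated from noiseless data. A multilevel stratified estimator attains the bound. It yields honest confidence intervals that adapt to unknown effect heterogeneity with no loss in rate. With a common effect, I also find the minimax rate for an arbitrary number of groups over a range of smoothness orders. Group labels can help even when groups far outnumber observations.

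**Keywords:** RD Designs, Covariate Adjustment, Pooling Bias, Stratification, Minimax Rates, Honest Inference

**JEL Codes:** C14, C21

## 1 Introduction

A regression discontinuity (RD) estimator compares units that lie some distance apart on either side of a cutoff (Hahn et al. 2001). If the mix of units changes over that distance, part of the comparison reflects composition rather than treatment. Großbölting (2026) calls this *pooling bias* and shows that it enters the leading term of the worst-case bias. With two groups, estimating the effect within each group and averaging lowers the constant in the worst-case mean squared error.

This raises the question of how much pooling bias can be removed by any method. A comparison of two estimators cannot answer it. It is also unclear whether the gain survives when covariates are continuous or groups are small, since strata then contain few observations. Großbölting leaves different orders of smoothness for outcome and composition as work in progress, and his confidence intervals need a prior bound on effect heterogeneity.

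I answer the question with matching upper and lower bounds. Suppose the long regression function has smoothness $p$ in the running variable and $s$ in each of $d$ continuous covariates. Suppose the composition has smoothness $q\le p$ in the running variable, and the conditional treatment effect has standard deviation at most $\Delta$. Pooling converges at the rate $n^{-q/(2q+1)}$. The minimax rate is

$$
n^{-\frac{p}{2p+1}}\;+\;n^{-\frac{q+\rho}{2q+1}}\;+\;\Delta\, n^{-\frac{q}{2q+1}},\qquad \rho:=\Big(\frac1p+\frac ds\Big)^{-1}.
$$

The first term is the error under constant composition. The third is the cost of learning the weights with which heterogeneous effects are averaged. The second is the pooling bias that no method removes. It depends on $n^{-\rho}$, the error of interpolating the long regression function from $n$ *noiseless* observations, rather than on the larger error of estimating it.

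The estimator that attains this rate stratifies at many resolutions at once, with a separate bandwidth for each. It does not need to know $\Delta$, and neither does the accompanying honest confidence interval.

I then let the number of groups $K$ grow, with a common effect at the cutoff. For $p=2$ and $q=1$, pooling bias costs nothing in rate up to $K=n^{9/10}$. Group labels keep improving the rate until $K=n^{13/12}$.

**Related Literature.** Apart from Großbölting (2026), the theory of covariate adjustment in valid RD designs mainly concerns variance (Calonico et al. 2019; Kreiss and Rothe 2023; Ma et al. 2026). Noack et al. (2026) allow flexible adjustments but assume a composition smooth enough that the leading bias is unaffected. Frölich and Huber (2019) obtain a one-dimensional rate under smoothness conditions on both the regression function and the covariate density. I work in the uniform framework of Armstrong and Kolesár (2018, 2020) and ask when that rate is attainable, and what replaces it otherwise.

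The closest minimax results concern conditional effects under unconfoundedness (Gao and Han 2020; Kennedy et al. 2024; Hou and Li 2026) and average effects with many discrete confounders (Zeng et al. 2024). They rely on overlap, which fails in a sharp RD design, and their rates differ from those found here.

Several tools are borrowed. The estimator has the augmented form of Robins et al. (1994). Undersmoothing a first stage on a separate sample follows Newey and Robins (2018), Kennedy (2023) and McClean et al. (2024). Telescoping over resolutions is familiar from multilevel Monte Carlo (Giles 2008). The lower bound correlates perturbations of two nuisance functions, as in Robins et al. (2009) and Kennedy et al. (2024). It splits the sample into connected clusters, as in Shen et al. (2020). Its new feature is to conceal the jump piece by piece, with a different covariate resolution at each distance from the cutoff.

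## 2 Setup and Motivation

The data are $n$ independent copies of $(Y,X,Z)$. The running variable $X$ lies in $[-1,1]$, treatment is $T=\mathbb 1\{X\ge0\}$, and $Y=Y(T)$. The predetermined covariate $Z$ lies in $\mathcal Z=\{1,\dots,K\}\times[0,1]^d$, where $K\ge2$ or $d\ge1$. Let $\nu$ be the uniform probability measure on $\mathcal Z$.

The long regression functions are $\mu_t(x,z)=E[Y(t)\mid X=x,Z=z]$, and $\tau(x,z)=\mu_1(x,z)-\mu_0(x,z)$. The composition $g(z|x)$ is the conditional density of $Z$ with respect to $\nu$. The usual RD parameter and the heterogeneity of the effect are given by

$$
\tau=\int\tau(0,z)g(z|0)\,d\nu,\qquad \Delta(P)^2=\int[\tau(0,z)-\tau]^2g(z|0)\,d\nu .
$$

**Definition 1** (Hölder Class). For $a>0$ and $k=\lceil a\rceil-1$, the class $\mathcal F_a(B)$ contains the univariate functions with $|f^{(k)}(x)-f^{(k)}(y)|\le B|x-y|^{a-k}$.

**Definition 2** (Parameter Space). Fix real numbers $p\ge q\ge1$, $s>0$, $M>0$ and $c_0\in(0,1/2]$. The class $\mathcal P(L)$ contains the distributions for which:

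1. the density of $X$ and $g$ lie in $[c_0,1/c_0]$, $|\mu_t|\le1$, and $V(Y|X,Z)\le1$;
2. $\mu_t$ lies in $\mathcal F_p(M)$ as a function of $x$, and in $\mathcal F_s(M)$ as a function of each continuous covariate, for all values of the other arguments;
3. $g(z|\cdot)\in\mathcal F_q(L)$ for every $z$.

Let $\mathcal P(L,\Delta)=\{P\in\mathcal P(L):\Delta(P)\le\Delta\}$ for $\Delta\in[0,2]$.

No smoothness of $g$ in $z$ is imposed. Define

$$
H=n^{-\frac1{2p+1}},\qquad r_O=H^p,\qquad r_P=(Ln^{-q})^{\frac1{2q+1}},\qquad r_I=r_P\,n^{-\frac{\rho}{2q+1}} .
$$

I call $r_O$, $r_P$ and $r_I$ the oracle, pooled and interpolation rates, and set

$$
r(\Delta)=r_O+r_I+\Delta\, r_P. \tag{1}
$$

**Assumption 1** (Composition Bound). $1\le L\le H^{-q}$.

This assumption is maintained throughout. It lets $L$ grow with $n$, so that pooling bias can dominate even when $p=q$. Since $nHr_O^2=1$, it implies

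$$
r_O\le r_P\le r_O^{2q/(2q+1)}. \tag{2}
$$

**Base RD Estimator.** Regress on a polynomial in $X$ of degree $D=\lceil p\rceil+\lceil q\rceil-2$. Let $\omega_i^+(h)$, $\omega_i^-(h)$ and $\omega_i(h)$ be the least squares weights for the fitted value at zero, using the windows $[0,h]$, $[-h,0)$ and $[-h,h]$. The base estimator is $\sum_i[\omega_i^+(h)-\omega_i^-(h)]Y_i$. Undefined weights are set to zero, and every estimator of $\tau$ is truncated to $[-2,2]$.

**Multilevel Stratified RD Estimator.** Split the sample into halves $I_1$ and $I_2$. For each level $j\ge0$, set

$$
a_j=2^{-j},\qquad w_j=a_j^{1/p},\qquad b_j=1/\lceil a_j^{-1/s}\rceil,\qquad N_j=na_j^{1/\rho}.
$$

Partition $\mathcal Z$ into strata, each consisting of one group and one cube of side $b_j$. A *cell* is a stratum combined with the window $[0,w_j]$ for $t=1$, or $[-w_j,0)$ for $t=0$. Its expected number of units is of order $N_j$.

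In each cell, use $I_1$ to regress $Y$ on the monomials of degree below $p$ in $x$ and below $s$ in each continuous covariate, with coordinates rescaled to $[0,1]$. Call the fit *stable* if the smallest eigenvalue of its Gram matrix is at least $c_1\max\{N_j,\text{cell count}\}$. Here $c_1$ is the small constant of Lemma A.1.

Let $\hat\mu_{t,j}(x,z)$ be the fit from the finest stable cell of level at most $j$ whose stratum contains $z$. Set it to zero if there is none. Put $\hat\tau_j(z)=\hat\mu_{1,j}(0,z)-\hat\mu_{0,j}(0,z)$.

Given levels $j_0\le J$, let $V_{j_0}=\hat\tau_{j_0}$ and $V_j=\hat\tau_j-\hat\tau_{j-1}$ for $j>j_0$. With weights computed on $I_2$, the estimator is

$$
\hat\tau_{MS}=\sum_{j=j_0}^J\sum_{i\in I_2}\omega_i(h_j)V_j(Z_i)+\sum_{i\in I_2}[\omega_i^+(h)-\omega_i^-(h)]\,[Y_i-\hat\mu_{T_i,J}(X_i,Z_i)]. \tag{3}
$$

Section 4 gives the levels and bandwidths.

### 2.1 Residual Pooling Bias: A Stylized Example

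This subsection is heuristic. Take $p=2$, $q=1$, $L=1$ and a constant effect. Subtract from $Y$ an independent estimate of $\mu_0$ that is linear in $x$ and has systematic error $a$. The base estimator then has bias of order $h^2+ah$, because pooling bias is the product of the remaining heterogeneity and the change in composition.

Noise in the first stage averages out across strata. If its variance is bounded, the final variance remains of order $1/(nh)$. It therefore pays to refine the cells until each holds a bounded number of units. This gives $a=n^{-\rho}$, and optimizing $h$ gives $r_O+r_I$.

With heterogeneous effects, the fitted effects must also be averaged. Their coarse component is precise but may be large, which calls for a narrow window. Their fine components are systematically small but noisy, which calls for a wide one. This is why (3) has one bandwidth per level.

## 3 General Results

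The statements below hold for all large $n$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p,q,s,d,K,M,c_0$ and on $\alpha\in(0,1/2)$, where $1-\alpha$ is the confidence level. They do not depend on $n$, $L$, $\Delta$ or $P$. Write $\|W\|=(E_PW^2)^{1/2}$.

### 3.1 Pooled Estimation - Base RD

**Proposition 1** (Minimax Risk without Covariates). *With $h=1/(nr_P^2)$, the base estimator has $\|\hat\tau-\tau\|\lesssim r_P$ on $\mathcal P(L)$. Every estimator that uses only $(Y_i,X_i)_{i\le n}$ has $\sup_{\mathcal P(L,0)}\|\hat\tau-\tau\|\gtrsim r_P$.*

*Proof.* See appendices A.III and B.V. ∎

### 3.2 Stratified Estimation - Multilevel RD

**Theorem 2** (Risk of the Multilevel Stratified RD Estimator). *With the tuning of Section 4, every $P\in\mathcal P(L)$ satisfies*

$$
\|\hat\tau_{MS}-\tau\|\lesssim r(\Delta(P)).
$$

*Proof.* See appendix A.III. ∎

### 3.3 The Limits of Covariate Adjustment

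**Theorem 3** (Minimax Lower Bound). *For every $\Delta\in[0,2]$ and every estimator,*

$$
\sup_{P\in\mathcal P(L,\Delta)}\|\hat\tau-\tau\|\gtrsim r(\Delta).
$$

*Every confidence interval with coverage $1-\alpha$ on $\mathcal P(L,\Delta)$ has worst-case expected length $\gtrsim r(\Delta)$ on that class. Both statements hold even if $X$ is known to be uniform and $Y$ is binary.*

*Proof.* See appendix B.IV. ∎

The hard term is $r_I$. The proof constructs designs with no treatment effect in which the composition tilts, just above the cutoff, towards covariate values with high baseline outcomes. The pattern is so fine that units in the tilted region rarely have a neighbor who could reveal it. The data then look like those from a design with a homogeneous effect.

### 3.4 Honest Inference

Let $\hat\Delta$ be the standard deviation of $\hat\tau_{j_0}(\cdot)$ under $\nu$.

**Theorem 4** (Adaptation to Effect Heterogeneity). *There is a constant $C_\alpha$ such that $CI=[\hat\tau_{MS}\pm C_\alpha r(\hat\Delta)]$ satisfies, for every $P\in\mathcal P(L)$,*

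$$
P(\tau\in CI)\ge1-\alpha,\qquad E_P[\mathrm{length}(CI)]\lesssim r(\Delta(P)).
$$

*Proof.* See appendix A.IV. ∎

By Theorem 3, this one interval has optimal length, up to a constant, on every class $\mathcal P(L,\Delta)$. A prior bound on heterogeneity therefore cannot improve the rate. This is consistent with the impossibility of adapting to smoothness (Low 1997; Armstrong and Kolesár 2018). The researcher still supplies $M$ and $L$, whereas $\Delta(P)$ can be estimated.

Honest intervals are often built to have coverage conditional on the regressors. Applying that approach to the long regression can be costly.

**Proposition 5** (Cost of Conditioning on Covariates). *Let $d\ge1$. Suppose an interval has conditional coverage $1-\alpha$ for every value of $(X_i,Z_i)_{i\le n}$ and every $P\in\mathcal P(L,0)$. Then its worst-case expected length on that class is $\gtrsim n^{-2/(2+2/p+d/s)}$.*

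*Proof.* See appendix B.V. ∎

### 3.5 Estimator Comparison

Theorems 2 and 3 together give the main result.

**Corollary 6** (Minimax Rate). *Uniformly in $L$ and $\Delta$,*

$$
\inf_{\hat\tau}\sup_{P\in\mathcal P(L,\Delta)}\|\hat\tau-\tau\|\;\asymp\; n^{-\frac p{2p+1}}+\Big(\frac{L}{n^{q}}\Big)^{\frac1{2q+1}}\Big(n^{-\frac\rho{2q+1}}+\Delta\Big).
$$

Covariates thus improve on the pooled rate if and only if $r_O/r_P\to0$ and $\Delta\to0$. The dimension does not enter this condition. Small $\Delta$ includes the null of no effect and all alternatives with uniformly small effects. For fixed $\Delta>0$, the gain is at most a factor of order $1/\Delta$.

When $p=q$, the risk is of order $r_O(1+Ln^{-\rho}+L\Delta^{2p+1})^{1/(2p+1)}$, against $r_OL^{1/(2p+1)}$ for pooling. When $L=1$ and $\Delta=0$, the oracle rate is attainable if and only if $\rho\ge(p-q)/(2p+1)$.

Table 1: Exponents $e$ in the rate $n^{-e}$ for $p=s=2$, $q=1$, $L=1$, $\Delta=0$

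| | $d=4$ | $d=9$ | $d>9$ |
|---|---|---|---|
| Pooling | $1/3$ | $1/3$ | $1/3$ |
| Conditional coverage, at best | $2/5$ | $4/15$ | $4/(d+6)$ |
| Multilevel stratification (minimax) | $2/5$ | $2/5$ | $\frac13+\frac{2}{3(d+1)}$ |

### 3.6 Many Groups

Now let $d=0$ and let $K$ depend on $n$ in any way. Most groups may then have no unit near the cutoff. Define

$$
r_K=(K/n^2)^{\frac{p^2}{2p^2+2p-q}}.
$$

**Theorem 7** (Minimax Rate with Many Groups). *Let $d=0$ and $q<p\le q+1$. With constants that do not depend on $K\ge2$,*

$$
\inf_{\hat\tau}\sup_{P\in\mathcal P(1,0)}\|\hat\tau-\tau\|\asymp\min\{r_P,\max\{r_O,r_K\}\}.
$$

*Proof.* See appendix C. ∎

For $p=2$ and $q=1$, the rate is

$$
\begin{cases}
n^{-2/5}, & K\le n^{9/10},\\
(K/n^2)^{4/11}, & n^{9/10}\le K\le n^{13/12},\\
n^{-1/3}, & K\ge n^{13/12}.
\end{cases}
$$

The first two regimes are attained by comparing each unit near the cutoff with untreated members of its group from a wider window. Zeng et al. (2024) exploit a common effect across sparse groups in a related way under unconfoundedness.

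## 4 Implementation

The tuning uses $p,q,s$ and $L$, but not $\Delta$.

**Algorithm**

1. Let $j_0$ be the largest $j$ with $a_j\ge n^{-\rho/(2\rho+1)}$. This is the resolution that is best for prediction.
2. Let $J$ be the largest $j$ with $a_j\ge\max\{n^{-\rho},r_O\}$. Since $\rho\le p$, we have $J\ge j_0$.
3. Fit the cells of levels $0,\dots,J$ on $I_1$.
4. Compute (3) with

$$
h_j=(nN_ja_j^2L^2)^{-\frac1{2q+1}},\qquad h=\min\Big\{H,\;(na_J^2L^2)^{-\frac1{2q+1}}\Big\}.
$$

There are $O(\log n)$ levels, and each requires only least squares fits.

## 5 Conclusion

Covariates can remove enough pooling bias to change the rate of convergence of an RD estimator. Corollary 6 gives the exact order of the gain, and honest inference can realize it without a bound on effect heterogeneity.

The results concern rates. The constant $C_\alpha$ comes from Markov's inequality and is conservative. Smoothness of the composition in the covariates, which I do not assume, might reduce $r_I$. With many groups, I have not determined the rate for $p>q+1$ or for heterogeneous effects.

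## References

Armstrong, T. B. and M. Kolesár (2018). "Optimal Inference in a Class of Regression Models". *Econometrica* 86, 655–683.

Armstrong, T. B. and M. Kolesár (2020). "Simple and Honest Confidence Intervals in Nonparametric Regression". *Quantitative Economics* 11, 1–39.

Calonico, S., M. D. Cattaneo, M. H. Farrell and R. Titiunik (2019). "Regression Discontinuity Designs Using Covariates". *Review of Economics and Statistics* 101, 442–451.

Frölich, M. and M. Huber (2019). "Including Covariates in the Regression Discontinuity Design". *Journal of Business & Economic Statistics* 37, 736–748.

Gao, Z. and Y. Han (2020). "Minimax Optimal Nonparametric Estimation of Heterogeneous Treatment Effects". *Advances in Neural Information Processing Systems* 33.

Giles, M. B. (2008). "Multilevel Monte Carlo Path Simulation". *Operations Research* 56, 607–617.

Großbölting, T. (2026). "Heterogeneous Groups and Covariate Adjustment in Regression Discontinuity Designs". Working paper, Universität Mannheim.

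Hahn, J., P. Todd and W. van der Klaauw (2001). "Identification and Estimation of Treatment Effects with a Regression-Discontinuity Design". *Econometrica* 69, 201–209.

Hou, Y. and Z. Li (2026). "Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness". arXiv:2610.18623.

Kennedy, E. H. (2023). "Towards Optimal Doubly Robust Estimation of Heterogeneous Causal Effects". *Electronic Journal of Statistics* 17, 3008–3049.

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman (2024). "Minimax Rates for Heterogeneous Causal Effect Estimation". *Annals of Statistics* 52, 793–816.

Kreiss, A. and C. Rothe (2023). "Inference in Regression Discontinuity Designs with High-Dimensional Covariates". *Econometrics Journal* 26, 105–123.

Low, M. G. (1997). "On Nonparametric Confidence Intervals". *Annals of Statistics* 25, 2547–2554.

Ma, J., Y. Sasaki and Z. Yu (2026). "Generic Covariate Adjustment for Regression Discontinuity Designs". arXiv:2609.29249.

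McClean, A., S. Balakrishnan, E. H. Kennedy and L. Wasserman (2024). "Double Cross-fit Doubly Robust Estimators: Beyond Series Regression". arXiv:2403.15175.

Newey, W. K. and J. M. Robins (2018). "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation". arXiv:1801.09138.

Noack, C., T. Olma and C. Rothe (2026). "Flexible Covariate Adjustments in Regression Discontinuity Designs". arXiv:2107.07942.

Robins, J. M., A. Rotnitzky and L. P. Zhao (1994). "Estimation of Regression Coefficients When Some Regressors Are Not Always Observed". *Journal of the American Statistical Association* 89, 846–866.

Robins, J. M., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). "Semiparametric Minimax Rates". *Electronic Journal of Statistics* 3, 1305–1321.

Shen, Y., C. Gao, D. Witten and F. Han (2020). "Optimal Estimation of Variance in Nonparametric Regression with Random Design". *Annals of Statistics* 48, 3589–3618.

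Zeng, Z., S. Balakrishnan, Y. Han and E. H. Kennedy (2024). "Causal Inference with High-Dimensional Discrete Covariates". arXiv:2405.00118.

# Appendix

**Notation.** Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Let $\tilde\mu_t$ and $\tilde g$ be the Taylor polynomials in $x$ at zero, of degrees $\lceil p\rceil-1$ and $\lceil q\rceil-1$. Then

$$
\mu_t=\tilde\mu_t+\zeta_t,\quad |\zeta_t|\le M|x|^p,\qquad g=\tilde g+\eta,\quad|\eta|\le L|x|^q. \tag{4}
$$

## A Upper Bounds

### A.I Least Squares Weights

Consider a polynomial fit on a cell or on a window of length of order $h$. Let $N=N_j$ in the first case and $N=nh$ in the second. Let $n_B$ be the number of units used and $G$ the Gram matrix in rescaled coordinates. As before, the fit is stable if $\lambda_{\min}(G)\ge c_1\max\{N,n_B\}$.

**Lemma A.1** (Stable Fits). *For small enough $c_1$, the fit is unstable with probability $\lesssim e^{-cN}$ for some $c>0$. For a stable fit, the weights of the fitted value at any point with bounded rescaled coordinates reproduce the polynomials in the model and satisfy*

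$$
|\omega_i|\lesssim1/\max\{N,n_B\},\qquad \sum_i|\omega_i|\lesssim1,\qquad\sum_i\omega_i^2\lesssim1/N .
$$

*Proof.* The density bounds give $\lambda_{\min}(EG)\gtrsim N$ and $En_B\lesssim N$. Each entry of $G$, including $n_B$, is a sum of bounded independent variables with total variance $\lesssim N$. Bernstein's inequality gives the first claim. The rest follows from $\omega_i=\mathbf u^\top G^{-1}\mathbf u_i$, where the regressor vectors $\mathbf u$ and $\mathbf u_i$ are bounded. ∎

### A.II First Stage

For $j\le J$, the definition of $J$ gives

$$
N_j\ge1,\qquad w_j\ge H,\qquad (nw_j)^{-1/2}\le r_O\le a_j. \tag{5}
$$

The definition of $j_0$ gives $N_ja_j^2\lesssim1$ for $j\ge j_0$, and $N_{j_0}a_{j_0}^2\asymp1$.

**Lemma A.2** (Pointwise and Averaged Errors). *Let $j\le J$, and let $x$ lie in the closed level-$j$ window for $t$. For every $z$ and every nonrandom function $\beta$ with $|\beta|\le1$,*

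$$
\text{(a)}\ \ \|(\hat\mu_{t,j}-\mu_t)(x,z)\|\lesssim a_j+N_j^{-1/2},\qquad
\text{(b)}\ \ \Big\|\int(\hat\mu_{t,j}-\mu_t)(x,z)\beta(z)\,d\nu\Big\|\lesssim a_j .
$$

*Proof.* Let $k(z)\le j$ be the level used at $z$, with $k(z)=-1$ and $a_{-1}=2$ if no cell is stable. Conditional on $(X_i,Z_i)_{i\in I_1}$, split the error into its mean $B(z)$ and the noise $W(z)$.

On a closed cell of level $k$, the function $\mu_t$ is within $O(w_k^p+b_k^s)=O(a_k)$ of a polynomial in the model. To see this, apply Lagrange interpolation at equally spaced nodes to one coordinate at a time. Each interpolation operator is bounded in the supremum norm, so the univariate errors add up to a constant factor. Lemma A.1 now gives $|B(z)|\lesssim a_{k(z)}$.

If $k(z)=j-l$ with $l\ge1$, the cell of level $j-l+1$ is unstable. Since $N_{j-l+1}\ge2^{(l-1)/\rho}$,

$$
EB(z)^2\lesssim a_j^2\Big(1+\sum_{l\ge1}4^l\exp(-c2^{(l-1)/\rho})\Big)\lesssim a_j^2 .
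$$

The conditional variance of $W(z)$ is $\lesssim1/N_j$, because $N_k\ge N_j$ for $k\le j$. This proves (a), and it bounds the contribution of $B$ to (b).

For the contribution of $W$, write

$$
\int W\beta\,d\nu=\sum_{k=0}^j\sum_{Q}\int_{Q\cap\{k(z)=k\}}W\beta\,d\nu,
$$

where $Q$ runs over the strata of level $k$. For fixed $k$ the terms use different units. They are therefore conditionally independent, with mean zero and variance $\lesssim\nu(Q)^2/N_k$. Their sum has variance $\lesssim b_k^d/N_k\lesssim1/(nw_k)$. Minkowski's inequality and (5) give

$$
\Big\|\int W\beta\,d\nu\Big\|\lesssim\sum_{k\le j}(nw_k)^{-1/2}\lesssim a_j. \qquad ∎
$$

### A.III Proof of Theorem 2

By (5), all bandwidths are at most one. Each, multiplied by $n$, is $\gtrsim r_P^{-2}$, which by (2) is at least a positive power of $n$. Hence all second-stage fits are stable, except on an event whose probability is smaller than any power of $n$. Truncation makes this event negligible.

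Condition on values of $(X_i)_{i\in I_2}$ for which these fits are stable. This does not change the law of $I_1$.

Write $\mathcal G\phi=\int\phi(z)g(z|0)\,d\nu$ and $R_t=\mu_t-\hat\mu_{t,J}$. Telescoping gives

$$
\tau=\sum_{j=j_0}^J\mathcal GV_j+\mathcal GR_1(0,\cdot)-\mathcal GR_0(0,\cdot).
$$

I compare this identity with (3) term by term.

*Levels $j>j_0$.* Given $I_1$, the error $\sum_i\omega_i(h_j)V_j(Z_i)-\mathcal GV_j$ has mean $\int V_j\beta_j\,d\nu$, where

$$
\beta_j(z)=\sum_i\omega_i(h_j)g(z|X_i)-g(z|0).
$$

The weights reproduce $\tilde g$, so $|\beta_j|\lesssim Lh_j^q$. The true effect cancels in $V_j=\hat\tau_j-\hat\tau_{j-1}$. Lemma A.2(b) therefore bounds the norm of this mean by $O(a_jLh_j^q)$.

The variance given $I_1$ is $\lesssim\|V_j\|_\nu^2/(nh_j)$. By Lemma A.2(a), its expectation is $\lesssim1/(nh_jN_j)$. The choice of $h_j$ balances the two bounds, so the error has norm $\lesssim e_j$, where

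$$
e_j:=a_jLh_j^q=(nh_jN_j)^{-1/2}=r_P\big(n^{-q}a_j^{1-q/\rho}\big)^{\frac1{2q+1}} .
$$

*Level $j_0$.* The weights sum to one, so the error is unchanged if $V_{j_0}$ is replaced by $V_{j_0}-\tau$. By Lemma A.2(a), $E\|V_{j_0}-\tau\|_\nu^2\lesssim\Delta(P)^2+a_{j_0}^2$. Use the same mean and variance formulas, now bounding the mean by Cauchy–Schwarz. The norm of the error is

$$
\lesssim(\Delta(P)+a_{j_0})\big[Lh_{j_0}^q+(nh_{j_0})^{-1/2}\big]\asymp\Delta(P)r_P+e_{j_0},
$$

because $h_{j_0}\asymp(nL^2)^{-1/(2q+1)}$ and $e_{j_0}\asymp a_{j_0}r_P$.

*Summing the levels.* If $\rho<q$, the $e_j$ increase geometrically, and $a_J\ge n^{-\rho}$ gives $e_J\le r_I$. If $\rho\ge q$, then (2) gives

$$
e_j\le r_Pn^{-q/(2q+1)}\le r_P^2\le r_O^{4/3},
$$

and there are $O(\log n)$ levels. In both cases

$$
\sum_{j=j_0}^Je_j\lesssim r_O+r_I. \tag{6}
$$

*Residual terms.* Consider $\sum_i\omega_i^+(h)[Y_i-\hat\mu_{1,J}(X_i,Z_i)]$. Lemma A.2 applies at each $X_i$ in this sum, since $h\le H\le w_J$. By part (a), the expected variance given $I_1$ is $\lesssim1/(nh)$.

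The mean given $I_1$ is $\sum_i\omega_i^+(h)\int R_1(X_i,z)g(z|X_i)\,d\nu$. By (4),

$$
R_1g=(\tilde\mu_1-\hat\mu_{1,J})\tilde g+\zeta_1\tilde g+R_1\eta .
$$

The first term is a polynomial in $x$ of degree at most $D$, so it contributes exactly $\mathcal GR_1(0,\cdot)$. The second contributes $O(h^p)$, since $|\tilde g|\le1/c_0+LH^q\lesssim1$ on the window. The third contributes a term of norm $O(a_JLh^q)$, by Lemma A.2(b) at each $X_i$ and Minkowski's inequality. The error thus has norm

$$
\lesssim h^p+a_JLh^q+(nh)^{-1/2}\lesssim r_O+r_Pa_J^{1/(2q+1)}\lesssim r_O+r_I .
$$

The last step uses $a_J\le2\max\{n^{-\rho},r_O\}$ and (2). The control side is identical. Adding the bounds proves Theorem 2. ∎

Repeating the last step with $\hat\mu_{t,J}=0$ bounds the risk of the base estimator by $O(h^p+Lh^q+(nh)^{-1/2})$ for $h\le H$, uniformly in $K$. Taking $h=1/(nr_P^2)$ gives the upper bound in Proposition 1.

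### A.IV Proof of Theorem 4

Let $W=r_P\|\hat\tau_{j_0}-\tau(0,\cdot)\|_\nu$. Lemma A.2(a) and (6) give $\|W\|\lesssim r_Pa_{j_0}\lesssim r(0)$.

Since $c_0\le g\le1/c_0$, the standard deviation of $\tau(0,\cdot)$ under $\nu$ is within a constant factor of $\Delta(P)$. It differs from $\hat\Delta$ by at most $W/r_P$. Hence

$$
r(\hat\Delta)\lesssim r(\Delta(P))+W,\qquad r(\Delta(P))\lesssim r(\hat\Delta)+W .
$$

The first inequality bounds the expected length. By Markov's inequality and Theorem 2, there is a constant $C$ such that, with probability at least $1-\alpha$, both $W\le Cr(0)$ and $|\hat\tau_{MS}-\tau|\le Cr(\Delta(P))$. On that event, the second inequality and $r(0)\le r(\hat\Delta)$ give $|\hat\tau_{MS}-\tau|\le C_\alpha r(\hat\Delta)$. ∎

## B Lower Bounds

Throughout, $X$ is uniform and $Y\in\{-1,1\}$. The symbols $h_k,w_k,b_k$ are defined afresh. Let $\bar\nu$ be the uniform probability measure on the points $o=(x,z)$.

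Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. The function $\chi(\cdot/w)$ has $\mathcal F_a$ constant $O(w^{-a})$. A sum of smooth bumps supported on intervals with disjoint interiors has Hölder constant at most twice the largest individual one. Finally, two binary laws with means $\mu,\mu'\in[-1/2,1/2]$ have Kullback–Leibler divergence $\mathrm{KL}\lesssim(\mu-\mu')^2$.

### B.I Reduction to Testing

**Lemma B.1** (Le Cam's Argument). *Let $Q$ and $Q'$ be mixtures of sample laws from a class, with $\tau=t$ throughout $Q$ and $\tau=t'$ throughout $Q'$. Suppose $\mathrm{TV}(Q,Q')\le1/2-\alpha$. Then every estimator has worst-case risk at least $|t-t'|/4$. Every interval with coverage $1-\alpha$ on the class has worst-case expected length at least $(1/2-\alpha)|t-t'|$.*

*Proof.* An estimate cannot be closer than $|t-t'|/2$ to both values. The two error probabilities therefore sum to at least $1/2$, and one is at least $1/4$. The interval contains both values with $Q$-probability at least $1-2\alpha-\mathrm{TV}(Q,Q')$. ∎

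Say that $\delta$ *is a lower bound* if this lemma applies with $|t-t'|\gtrsim\delta$. Each construction below contains a small constant $c>0$. By Pinsker's inequality, it suffices to bound the divergences by $O(c^2)$.

### B.II A Mixture Inequality

Let $u_\theta$ and $v_\theta$, for $\theta$ in a finite set, be functions of $o$ that vanish outside a set $S_\theta$. Assume that $\int u_\theta(x,z)\,d\nu(z)=0$ for every $x$ and that, pointwise,

$$
\sum_\theta|u_\theta|\le\tfrac14,\qquad\sum_\theta|v_\theta|\le\tfrac14,\qquad\sum_\theta|u_\theta|\,\sup|v_\theta|\le\delta' .
$$

Put $\sigma=\sum_\theta u_\theta v_\theta$, so that $|\sigma|\le\min\{\delta',1/16\}$. Draw independent uniform signs $\xi_\theta$ and $\xi'_\theta$. Then draw $n$ observations with $g=1+\sum_\theta\xi_\theta u_\theta$ and

$$
E[Y|o]=\sum_\theta\xi_\theta v_\theta\quad\text{under }Q_0,\qquad E[Y|o]=\sigma+\sum_\theta\xi'_\theta v_\theta\quad\text{under }Q_1 .
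$$

Let $\mathcal N(o)$ be the union of the sets $S_\theta$ containing $o$. Let $\mathcal N^*(o)$ be the union of those with $u_\theta(o)\ne0$, and put $\pi^*=\int\bar\nu(\mathcal N^*(o))\,d\bar\nu(o)$.

**Lemma B.2** (Only Collisions Are Informative). *There is an absolute constant $c_*>0$ such that, if $n\bar\nu(\mathcal N(o))\le c_*$ for all $o$, then $\mathrm{KL}(Q_0,Q_1)\lesssim n^2\delta'^2\pi^*$.*

*Proof.* The design $(o_i)_{i\le n}$ has the same law under $Q_0$ and $Q_1$. Given the design, join two units if they lie in a common $S_\theta$. Each sign affects at most one connected component. The conditional law of the outcomes therefore factorizes over components under both mixtures.

Fix a component of size $m$. For $t\in\{0,1\}$, let $\ell_t(y)$ be the average over the signs of

$$
\prod_i g(o_i)\,(1+y_iE[Y|o_i])
$$

under $Q_t$, where the product runs over the component. The conditional probability of $y$ is $2^{-m}\ell_t(y)/\ell$, where $\ell$ is the average of $\prod_ig(o_i)$. Each unit's factor lies in $[1/2,2]$. The chi-squared divergence for this component, and hence its KL divergence, is therefore at most $4^m\max_y(\ell_0-\ell_1)^2$.

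*Components without a collision.* A collision is a pair $i\ne i'$ with $o_{i'}\in\mathcal N^*(o_i)$. If there is none, the signs indexed by $\Theta(i)=\{\theta:u_\theta(o_i)\neq0\}$ affect only unit $i$. Averaging over them turns the $i$th factor under $Q_0$ into

$$
1+y_i\Big(\sigma(o_i)+\sum_{\theta\notin\Theta(i)}\xi_\theta v_\theta(o_i)\Big).
$$

Under $Q_1$ the result is the same with $\xi'$ in place of $\xi$. Thus $\ell_0=\ell_1$.

*General components.* Define

$$
F(\xi,\xi')=\prod_i\Big(1+\sum_\theta\xi_\theta u_\theta(o_i)\Big)\Big(1+y_i\sum_\theta\xi'_\theta v_\theta(o_i)\Big).
$$

Then $\ell_0=EF(\xi,\xi)$ and $|\ell_1-EF(\xi,\xi')|\le m2^m\delta'$.

Pass from $EF(\xi,\xi)$ to $EF(\xi,\xi')$ by making one pair $(\xi_\theta,\xi_\theta')$ independent at a time. Given the other signs, the change is, up to sign, $\frac14(F_{++}-F_{+-}-F_{-+}+F_{--})$. This is the average of $\partial^2F/\partial\xi_\theta\partial\xi'_\theta$ over $[-1,1]^2$. It is bounded in absolute value by $2^m\sum_{i,i'}|u_\theta(o_i)v_\theta(o_{i'})|$.

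Summing over $\theta$ gives $|\ell_0-\ell_1|\le2m^22^m\delta'$. The divergence of the component is thus at most $C_1^m\delta'^2$ for an absolute constant $C_1$.

*Counting components.* A component of size $m$ with a collision $(i,i')$ has a spanning tree containing that edge. By Cayley's formula, the pair, the other units and the tree can be chosen in at most

$$
n^2\,\frac{n^{m-2}}{(m-2)!}\,m^{m-2}\le n^me^m
$$

ways. Given $\xi$, the $o_i$ are independent with density at most two. Successively integrating out leaves other than $i$ and $i'$ shows that each choice occurs with probability at most $4\pi^*(2c_*/n)^{m-2}$. Therefore

$$
\mathrm{KL}(Q_0,Q_1)\le4n^2\delta'^2\pi^*\sum_{m\ge2}(eC_1)^m(2c_*)^{m-2}.
$$

The series converges for $c_*=1/(4eC_1)$. ∎

### B.III Concealing a Jump

A *frame* is a finite family of pairs $(\phi_\theta,\phi^*_\theta)$ of functions on $\mathcal Z$ with the following properties. Both functions are bounded by one in absolute value and vanish outside a set $B_\theta$. Each $z$ lies in at most $2\cdot3^d$ of these sets. Finally,

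$$
\int\phi_\theta^*\,d\nu=0,\qquad\sum_\theta\phi_\theta\phi_\theta^*\equiv1 .
$$

Let $0<\delta\le1$ and $h_k=2^kh_0$ for $k=0,\dots,R$, where $\delta^{1/p}/4<h_R\le\delta^{1/p}/2$. For each $k=1,\dots,R$, take positive numbers $\gamma_k,\beta_k,w_k$ and a frame with $\nu(B_\theta)\le\nu_k$. Let $A_k$ bound the $\mathcal F_s$ constants of its functions $\phi_\theta$ in each continuous covariate, with $A_k=0$ if $d=0$.

**Lemma B.3** (Multiscale Construction). *There is a constant $c_2>0$, depending only on $d$, such that $\delta$ is a lower bound on $\mathcal P(L,0)$ whenever:*

1. *$\gamma_k\beta_k=\delta$, $\ \gamma_k\le\min\{1,Lh_k^q\}$ and $w_k\ge2h_k$;*
2. *$\sum_k\beta_k(1+w_k^{-p}+A_k)\lesssim1$;*
3. *$n\sum_kw_k\nu_k\le c_2$;*
4. *$n\delta^2h_0+n^2\delta^2\sum_kh_kw_k\nu_k\lesssim1$.*

*Proof.* Let $\psi_k(x)=\mathbb 1\{x\ge0\}[\chi(x/h_k)-\chi(x/h_{k-1})]$. This is a smooth nonnegative bump on $[h_k/2,2h_k]$, and $\sum_k\psi_k\le1$. For $\theta$ in the $k$th frame, set

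$$
u_\theta=c\gamma_k\psi_k(x)\phi^*_\theta(z),\qquad v_\theta=c\beta_k\chi(x/w_k)\phi_\theta(z),\qquad S_\theta=\{|x|\le2w_k\}\times B_\theta .
$$

For small $c$, these satisfy the assumptions of B.II with $\delta'\lesssim c^2\delta$. Since $\chi(x/w_k)=1$ on the support of $\psi_k$,

$$
\sigma=c^2\delta\,\mathbb 1\{x\ge0\}[\chi(x/h_R)-\chi(x/h_0)].
$$

Under $Q_0$, take $\mu_0=\mu_1=\sum\xi_\theta v_\theta$, so that $\tau=0$. Define a third mixture $Q_2$ with the same $g$ and

$$
\mu_0=\sum\xi'_\theta v_\theta,\qquad\mu_1=\mu_0+c^2\delta\chi(x/h_R),
$$

so that $\tau=c^2\delta$. In both mixtures the effect does not depend on $z$.

The bumps $\psi_k$ with even $k$ have supports with disjoint interiors, as do those with odd $k$. By condition 1, the $\mathcal F_q$ constant of $g$ is therefore $O(cL)$. By condition 2 and $h_R^p\asymp\delta$, the suprema and Hölder constants of the $\mu_t$ are $O(c)$. For small $c$, both $Q_0$ and $Q_2$ are thus mixtures over $\mathcal P(L,0)$.

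We have $\bar\nu(\mathcal N(o))\lesssim\sum_kw_k\nu_k$ and $\pi^*\lesssim\sum_kh_kw_k\nu_k$, with constants depending only on $d$. Conditions 3 and 4 and Lemma B.2 give $\mathrm{KL}(Q_0,Q_1)\lesssim c^4$.

For fixed signs, the regression functions under $Q_1$ and $Q_2$ differ by at most $c^2\delta$, and only on $[0,2h_0]$. By convexity, $\mathrm{KL}(Q_1,Q_2)\lesssim c^4n\delta^2h_0\lesssim c^4$. Hence $\mathrm{TV}(Q_0,Q_2)\lesssim c^2$. ∎

### B.IV Proof of Theorem 3

It suffices to show that each term of (1) is a lower bound. Fix a smooth nonzero function $\phi$ on $\mathcal Z$ with $|\phi|\le1$ and $\int\phi\,d\nu=0$.

*The term $r_O$.* Take $g=1$ and $\mu_0=0$. Compare $\mu_1=0$ with $\mu_1=cr_O\chi(x/H)$. The divergence is $\lesssim c^2nr_O^2H=c^2$.

*The term $\Delta r_P$.* Let $h=1/(nr_P^2)$, so that $Lh^q=r_P$. Take $\mu_0=0$ and $\mu_1=c\Delta\phi$. Compare $g=1$ with $g=1+cr_P\chi(x/h)\phi(z)$. Both laws lie in $\mathcal P(L,\Delta)$. Their values of $\tau$ differ by $c^2\Delta r_P\|\phi\|_\nu^2$, and the divergence is $\lesssim c^2nr_P^2h=c^2$.

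*The term $r_I$.* We may assume that $\delta:=r_I\ge2r_O$. Set

$$
\varepsilon=n^{-\rho},\qquad h_0=\frac1{n\delta^2},\qquad\gamma_0=Lh_0^q,\qquad\Lambda=\frac H{h_0}=\Big(\frac\delta{r_O}\Big)^2\ge4 .
$$

The definition of $r_I$ gives $\delta=\varepsilon\gamma_0$, and Assumption 1 gives $\gamma_0\le\Lambda^{-q}\le\Lambda^{-1}$. Hence $\varepsilon\ge\delta\ge r_O$. This forces $\rho<1/2$, and in particular $d\ge1$.

Let $R$ be the largest $k$ with $2h_k\le\delta^{1/p}$. Since $\delta^{1/p}/h_0=\Lambda^{1+1/(2p)}$, we have $R\ge1$ and $2^R\le\Lambda^2$. Fix $\kappa\in(\rho,1/2)$ and a large constant $A$, and set

$$
\gamma_k=2^{k/2}\gamma_0,\qquad\beta_k=2^{-k/2}\varepsilon,\qquad w_k=(2^{-\kappa k}\varepsilon)^{1/p},\qquad b_k=1/\lceil A(2^{-\kappa k}\varepsilon)^{-1/s}\rceil .
$$

To build the $k$th frame, let $\bar z$ be the vector of continuous covariates divided by $b_k$. Take a smooth $\vartheta\ge0$ supported in $[-1,1]^d$ with $\sum_{l\in\mathbb Z^d}\vartheta(\cdot-l)=1$. For $\theta=(l,f)$ with $f\in\{\cos,\sin\}$, put

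$$
B_\theta=\{\bar z-l\in[-1,1]^d\},\qquad\phi_\theta=\vartheta(\bar z-l)f(2\pi\bar z_1),\qquad\phi^*_\theta=\mathbb 1_{B_\theta}\,f(2\pi\bar z_1),
$$

and discard the empty sets. Because $1/b_k$ is an integer, $B_\theta$ is a union of lattice cubes up to a null set. Thus $\int\phi^*_\theta\,d\nu=0$. Also $\sum\phi_\theta\phi^*_\theta=1$, since $\cos^2+\sin^2=1$. This frame has $\nu_k=(2b_k)^d$ and $A_k\lesssim b_k^{-s}$.

It remains to check the four conditions of Lemma B.3.

1. We have $\gamma_k\le2^{R/2}/\Lambda\le1$ and $\gamma_k\le2^{kq}\gamma_0=Lh_k^q$. Hence $w_k^p\ge\beta_k\ge\delta\ge(2h_k)^p$.
2. Both $\beta_kw_k^{-p}$ and $\beta_kb_k^{-s}$ are $\lesssim2^{-(1/2-\kappa)k}$, which is summable. So is $\beta_k$.
3. We have $nw_k\nu_k\le(2/A)^d2^{-\kappa k/\rho}$. The sum is at most $c_2$ for large $A$.
4. We have $n\delta^2h_0=1$ and $n^2\delta^2\sum_kh_kw_k\nu_k\lesssim\sum_k2^{(1-\kappa/\rho)k}\lesssim1$.

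Thus $r_I$ is a lower bound. ∎

### B.V Pooling and Conditioning

*Lower bound in Proposition 1.* Let $\delta=r_P$, $h=1/(n\delta^2)$ and $w=\delta^{1/p}$, so that $h\le H\le w$. Put $u(x)=\mathbb 1\{x\ge0\}[\chi(x/w)-\chi(x/h)]$. The function $\delta u$ has $\mathcal F_q$ constant $O(L)$.

The first law has $\mu_0=\mu_1=c\phi$ and $g=1+c\delta u\phi$. The second has $g=1$, $\mu_0=0$ and $\mu_1=c^2\delta\|\phi\|_\nu^2\chi(x/w)$. Both lie in $\mathcal P(L,0)$, and their values of $\tau$ differ by $c^2\delta\|\phi\|_\nu^2$.

Their pooled regression functions differ by at most $c^2\delta$, and only on $[0,2h]$. The laws of $(Y_i,X_i)_{i\le n}$ therefore have divergence $\lesssim c^4$. ∎

*Proof of Proposition 5.* Let $\delta=n^{-2/(2+2/p+d/s)}$, $w=\delta^{1/p}$, $b=\delta^{1/s}$ and $g=1$. Under the null, $\mu_0=\mu_1=0$.

Call a unit with $0\le X_i\le2w$ *isolated* if no other unit with $|X|\le4w$ has continuous covariates within sup-distance $4b$ of its own. Given the design, define an alternative by $\mu_1=\mu_0+c\delta\chi(x/w)$ and

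$$
\mu_0(x,z)=-c\delta\sum_{i\text{ isolated}}\chi\Big(\frac{X_i}w\Big)\chi\Big(\frac{x-X_i}w\Big)\prod_{k=1}^d\chi\Big(\frac{z_k-Z_{ik}}b\Big).
$$

The bumps have disjoint supports, so this alternative lies in $\mathcal P(L,0)$ for small $c$. It has $\tau=c\delta$.

Its regression function vanishes at every sample point except the non-isolated units with $0\le X_i\le 2w$, where it is at most $c\delta$. The expected number of those units is $\lesssim n^2w^2b^d=\delta^{-2}$. The conditional divergence therefore has expectation $O(c^2)$, and the conditional total variation distance has expectation $O(c)$.

By conditional coverage, the interval contains both $0$ and $c\delta$ with null probability at least $1-2\alpha-O(c)$. ∎

## C Many Groups

Here $d=0$ and $L=1$, and no constant depends on $K$.

### C.I Upper Bound

Let $\delta=\max\{r_O,r_K\}$. The base estimator attains $r_P$, so assume $\delta\le r_P$. Set $h=\delta^{1/p}$ and $w=h^{1-q/p}\ge h$. Then $w\to0$ and

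$$
h^qw^p=\delta,\qquad\frac1{nh}+\frac K{n^2hw}\le2\delta^2. \tag{7}
$$

On $I_2$, compute $\omega_i^\pm=\omega_i^\pm(h)$ with polynomials of degree $2D$. On $I_1$, let $\varpi_l(x)$ be the weights for the fitted value at $x$ of a degree-$D$ fit on $[-w,0)$. Define

$$
S(Y)=K\sum_{i\in I_2}\sum_{l\in I_1}(\omega_i^+-\omega_i^-)\,\varpi_l(X_i)\,\mathbb 1\{Z_i=Z_l\}\,(Y_i-Y_l),
$$

and define $S(T)$ likewise. The estimator is $S(Y)/S(T)$ if $S(T)\ge1/2$, and zero otherwise. As in A.III, condition on running variables for which the three fits are stable.

*Bias.* Write $\Pi f(x)=\sum_l\varpi_l(x)f(X_l)$, which is a polynomial of degree at most $D$. The mean of $S(Y)-\tau S(T)$ is the $\nu$-average over groups of

$$
\sum_i(\omega_i^+-\omega_i^-)\big[g\,\{\mu_0\Pi g-\Pi(g\mu_0)\}\big](X_i)+\sum_i\omega_i^+\big[g\,\{\tau(\cdot,z)-\tau\}\,\Pi g\big](X_i). \tag{8}
$$

The Taylor polynomials in (4) are bounded on $[-1,1]$, so their coefficients are bounded. Since $\Pi$ reproduces $\tilde g$ and $\tilde g\tilde\mu_0$, the polynomial $B=\tilde\mu_0\Pi g-\Pi(g\mu_0)$ equals

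$$
B(x)=\sum_l\varpi_l(x)\big[\eta(X_l)\{\tilde\mu_0(x)-\tilde\mu_0(X_l)\}-g(X_l)\zeta_0(X_l)\big].
$$

Hence $|B|\lesssim w^{q+1}+w^p\lesssim w^p$ on $[-h,h]$, using $p\le q+1$.

The first bracket in (8) is $\tilde gB+\eta B+g\zeta_0\Pi g$. The weights annihilate $\tilde gB$, which has degree at most $2D$. The rest is $O(h^qw^p+h^p)=O(\delta)$.

Since $\Delta(P)=0$, we have $\tau(x,z)-\tau=\tilde\tau(x)+O(|x|^p)$ for a polynomial $\tilde\tau$ of degree below $p$ with $|\tilde\tau(x)|\lesssim|x|$. The polynomial $\tilde g\tilde\tau\,\Pi g$ has degree at most $2D$ and vanishes at zero. It contributes nothing to the second sum in (8). The rest is $O(h^{q+1}+h^p)=O(\delta)$.

*Variance.* The pair term $K\mathbb 1\{Z_i=Z_l\}(Y_i-\tau T_i-Y_l)$ has second moment $O(K)$. Its conditional mean given either unit has second moment $O(1)$. Terms with no unit in common are independent. Lemma A.1 and (7) give

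$$
V[S(Y)-\tau S(T)]\lesssim\frac1{nh}+\frac1{nw}+\frac K{n^2hw}\lesssim\delta^2 .
$$

The same bound holds for $V[S(T)]$.

*Denominator.* Each $g(z|\cdot)$ is Lipschitz with a bounded constant, and each set of weights sums to one. Hence

$$
ES(T)=\int g(z|0)^2\,d\nu+O(w)\ge1-O(w).
$$

Chebyshev's inequality gives $P(S(T)<1/2)\lesssim\delta^2$. The mean squared error is therefore at most $4E[S(Y)-\tau S(T)]^2+O(\delta^2)\lesssim\delta^2$.

### C.II Lower Bound

The proof for $r_O$ in B.IV does not involve $K$. Since $r_O\le r_P$, it remains to show that $\delta=\min\{r_K,r_P\}$ is a lower bound.

Partition the groups into blocks of size $m\in\{2,3\}$. On each block, with members numbered $i=1,\dots,m$, take $\phi_\theta=\phi_\theta^*$ equal to $\cos(2\pi i/m)$ or $\sin(2\pi i/m)$. This is a frame with $\nu_k=3/K$, and I use it at every scale.

Fix $\kappa\in(q,p)$. For $l\ge0$, set

$$
h^{(l)}=2^{-l-1}\delta^{1/p},\qquad\gamma^{(l)}=(h^{(l)})^q,\qquad\beta^{(l)}=\delta/\gamma^{(l)},\qquad w^{(l)}=(2^{\kappa l}\beta^{(0)})^{1/p}.
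$$

Let $R$ be the first $l$ for which $\beta^{(l)}>1$ or $nw^{(l)}/K>c_3$, where $c_3$ is a small constant. Relabel the scales by $k=R-l$.

Condition 1 of Lemma B.3 holds because $w_k^p\ge\beta^{(0)}\ge\delta$. For condition 2, the $\beta_k$ with $k\ge1$ are geometric and at most one, and $\beta^{(l)}(w^{(l)})^{-p}=2^{-(\kappa-q)l}$. Condition 3 holds for small $c_3$ because the $w_k$ are geometric.

For condition 4, the inequality $\delta\le r_K$ gives

$$
\frac{n^2\delta^2}K\sum_{l\ge0}h^{(l)}w^{(l)}\lesssim\frac{n^2}K\,\delta^{2+(2p-q)/p^2}\sum_{l\ge0}2^{-(1-\kappa/p)l}\lesssim1. \tag{9}
$$

It remains to bound $n\delta^2h_0$. If $\beta^{(R)}>1$, then $h_0<\delta^{1/q}$, so $n\delta^2h_0\le nr_P^{2+1/q}=1$. Otherwise $nw^{(R)}/K>c_3$, and (9) gives

$$
n\delta^2h_0\lesssim n^2\delta^2h^{(R)}w^{(R)}/K\lesssim1 .
$$

Lemma B.3 now completes the proof of Theorem 7. ∎
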